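\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\title{On the Largest Matrix Spaces with a Given Jordan Structure,\\
their Krylov Subspaces, and skew-Hamiltonian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
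All eigenvalues of a $2n\times 2n$ skew-Hamiltonian matrix are multiple, and all its Krylov spaces have dimension at most $n$. The question of how large a linear space of real or complex $N\times N$ matrices with a degeneracy of this kind can be is considered. If a generic member has $r$ distinct eigenvalues, $s$ of them simple, and a similarity class of dimension $\omega$, then the space is shown to have dimension at most $\omega/2+r+s(s-1)/2$. Over $\C$ this bound is attained for every Jordan structure. All real and complex spaces that attain it are determined. They are block triangular, and their diagonal blocks are scalar, arbitrary, skew-Hamiltonian, or repeated in pairs up to transposition. As an application, the largest spaces whose Krylov spaces have dimension at most $k$ are found for all $k<N$. Moreover, a space without eigenvalues of geometric multiplicity one has dimension at most $N(N-1)/2$, and an irreducible one of this dimension is similar to the space of skew-Hamiltonian matrices.
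\end{abstract}

\section{Introduction}

Linear constraints on the entries of a matrix can force its eigenvalues to be multiple and its Krylov spaces
\[
\mathcal K_j(A,x)=\operatorname{span}\{x,Ax,\dots,A^{j-1}x\}
\]
to stop growing early. We begin with the best known example. Let $\F$ be $\R$ or $\C$, and put
\[
J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix},\qquad
\cS_{2n}=\{H\in\F^{2n\times 2n}: J_{2n}H=H^TJ_{2n}\}.
\]
The members of $\cS_{2n}$ are the skew-Hamiltonian matrices. A subspace on which $x^TJ_{2n}y$ vanishes is called isotropic, and its dimension is at most $n$.

\begin{proposition}\label{prop:start}
A subspace of $\R^{2n}$ is a Krylov space of some skew-Hamiltonian matrix exactly when it is isotropic.
\end{proposition}

The isotropy of these Krylov spaces is proved by Mehrmann and Watkins \cite{MW} and underlies their SHIRA algorithm. The converse is due to Saltenberger and Senn \cite{SS}. Both statements take the form $J_{2n}$ as given. Here we assume no form at all. We ask how many free parameters a linear structure can have if it forces short Krylov spaces or multiple eigenvalues, and which structures have the most. The answer is expressed by the following quantities.

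\begin{definition}\label{def:beta}
For $A\in\F^{N\times N}$ let $r(A)$ be the number of distinct complex eigenvalues, $s(A)$ the number of algebraically simple ones, and $\omega(A)$ the dimension of the similarity class of $A$, that is, the rank of $Y\mapsto YA-AY$. Put
\[
\beta(A)=\frac{\omega(A)}2+r(A)+\binom{s(A)}2 .
\]
For a linear space $\cV\subset\F^{N\times N}$ let $\omega(\cV)$ and $r(\cV)$ be the maxima of $\omega$ and $r$ on $\cV$. A member at which both are attained is called generic. All generic members have the same value of $\beta$ (Section~\ref{sec:prelim}), which is denoted by $\beta(\cV)$. We call $\cV$ extremal if $\dim\cV=\beta(\cV)$.
\end{definition}

Our purpose is to prove that $\dim\cV\le\beta(\cV)$ always holds and to list all extremal spaces.

Two special cases have a long history. Gerstenhaber proved that a space of nilpotent matrices has dimension at most $\binom N2$ \cite{G1} and, more precisely, at most $\omega(\cV)/2$ \cite{G4}. Extensions to Lie algebras and the case of equality are studied in \cite{DKK,PY}. Spaces of matrices with at most $k$ distinct eigenvalues were investigated by Omladi\v c and \v Semrl \cite{OSe} and by Loewy and Radwan \cite{LR}. De Seguins Pazzis treats $k=2$ over general fields \cite{dSP,dSP2}. Over $\C$, Omladi\v c and \v Sivic \cite{OSi} proved the Loewy--Radwan conjecture for all $k$ and described the optimal spaces. Counting eigenvalues does not detect short Krylov spaces: the optimal spaces for that problem have nonderogatory generic members, and $\cS_{2n}$ is not among them. To our knowledge, neither the bound nor the classification was known for arbitrary Jordan structures. We work over $\R$ and $\C$ only.

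The results are arranged in three sections.
\begin{itemize}
\item[(a)] Section~\ref{sec:bound} proves $\dim\cV\le\beta(\cV)$ (Theorem~\ref{thm:bound}). It also constructs a family of block triangular extremal spaces, called standard, which covers every complex Jordan structure (Theorem~\ref{thm:standard}).
\item[(b)] Section~\ref{sec:class} contains the main result: every extremal space is similar to a standard one (Theorem~\ref{thm:class}). In particular, up to similarity, the only irreducible extremal spaces are $\F^{N\times N}$ and $\cS_{2n}$ with $n\ge2$.
\item[(c)] Section~\ref{sec:appl} determines the largest spaces whose Krylov spaces have dimension at most $k$ (Theorem~\ref{thm:krylov}). For $N=2n$ and $k=n$, the space $\cS_{2n}$ is among them if and only if $n\le6$. For every $n\ge2$ it is the only irreducible space of the largest dimension possible without geometrically simple eigenvalues (Theorem~\ref{thm:skew}). The Loewy--Radwan conjecture and its cases of equality also follow in a few lines.
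\end{itemize}

\subsection{Notation and preliminary results}\label{sec:prelim}

We write $[X,Y]=XY-YX$, and $\cV^\perp$ is the orthogonal complement of $\cV$ for the trace form $\tr(XY)$. A space of matrices is irreducible if its members have no common invariant subspace other than $0$ and $\F^N$. The \emph{flag space} of a chain $0=F_0\subsetneq\dots\subsetneq F_l=\C^N$ consists of all $X$ with $XF_j\subset F_{j-1}$ for every $j\ge1$. It determines the flag, and its orthogonal complement consists of all matrices that leave the flag invariant.

The Weyr numbers of $A$ are the nonzero differences $\dim\ker(A-\lambda I)^j-\dim\ker(A-\lambda I)^{j-1}$, taken over all eigenvalues $\lambda$ and all $j\ge1$. They form a partition $(n_1,\dots,n_k)$ of $N$. The number $k$ is the degree of the minimal polynomial, which is also the largest dimension of a Krylov space of $A$. We have $r(A)\le k$, with equality exactly if $A$ is diagonalizable over $\C$. Frobenius' formula for the dimension of the centralizer reads
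\begin{equation}\label{eq:weyr}
\omega(A)=N^2-\sum_i n_i^2\le N^2-N .
\end{equation}
If $A$ is similar to a direct sum of blocks $A_i$ of sizes $m_i$ with disjoint spectra, it follows that
\begin{equation}\label{eq:add}
\omega(A)=\sum_{i\ne j}m_im_j+\sum_i\omega(A_i).
\end{equation}

The numbers $\omega(A)$, $r(A)$ and $k$ are ranks of matrices that depend polynomially on $A$. For $r(A)$ take the Hankel matrix $(\tr A^{i+j})_{0\le i,j<N}$. So these numbers can only drop in a limit, and the generic members of $\cV$ form a nonempty Zariski open set. Over $\C$ this set is connected and the multiplicities of the eigenvalues are locally constant on it. Hence $\beta(\cV)$ is well defined. A generic member of a real space is generic in its complex span, so the same is true over $\R$. We shall often use the following observation:
\begin{equation}\label{eq:cone}
\text{a Zariski closed cone that contains $A+tB$ for all small $t$ contains $B$.}
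\end{equation}
Indeed, the cone contains $t^{-1}A+B$ for all $t\neq0$. Examples of such cones are $\{\omega\le c\}$, $\{r\le c\}$ and, for fixed $p,q$, the set of matrices with a characteristic polynomial of the form $(z-x)^p(z-y)^q$.

\begin{proposition}\label{prop:skew}
The space $\cS_{2n}$ has dimension $n(2n-1)$, and the trace form is nondegenerate on it. Every eigenvalue of a member has even geometric multiplicity, and a generic member is diagonalizable over $\C$ with $n$ double eigenvalues. If $n\ge2$, then $\cS_{2n}$ is irreducible, and the only matrices $\Omega$ with $\Omega H=H^T\Omega$ for all $H\in\cS_{2n}$ are the multiples of $J_{2n}$.
\end{proposition}

\begin{proof}
A matrix $H$ lies in $\cS_{2n}$ if and only if $J_{2n}H$ is skew-symmetric. This gives the dimension and shows that $H-\lambda I$ has even rank. The matrices $\diag(D,D)$ with $D$ diagonal then show that $r(\cS_{2n})=n$. The trace form is nondegenerate because $\cS_{2n}$ is the fixed space of its isometric involution $H\mapsto J_{2n}^TH^TJ_{2n}$.

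For $x\ne0$ the set $\cS_{2n}x$ is the hyperplane $\{y:x^TJ_{2n}y=0\}$. For $n\geq2$ a nonzero invariant subspace therefore contains two different hyperplanes and is the whole space. Finally, $J_{2n}^{-1}\Omega$ commutes with $\cS_{2n}$ and is scalar by Schur's lemma over $\C$.
\end{proof}

\section{The dimension bound and the construction of extremal spaces}\label{sec:bound}

We start with nilpotent matrices. The inequality in the next lemma is Gerstenhaber's \cite{G4}. For the case of equality see \cite{PY}, where spaces stable under a Borel subgroup are treated. We claim no priority for the lemma but include a proof. It uses the Kirillov--Kostant symplectic form of a similarity class, and its last step is in the spirit of \cite{OW}.

\begin{lemma}\label{lem:nil}
Let $\cN\subset\C^{N\times N}$ be a linear space of nilpotent matrices. Then $\dim\cN\le\omega(\cN)/2$. If equality holds, then $\cN$ is a flag space.
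\end{lemma}

\begin{proof}
Let $\cN^\circ$ be the dense open subset on which the ranks of all powers are maximal. Its members are similar to each other and generic. Fix $A\in\cN^\circ$. There is a holomorphic matrix function $G$ near $A$ in $\cN$ with $G(A)=I$ and $X=G(X)AG(X)^{-1}$. We claim that the one-form
\[
\theta=\tr(X\,dG\,G^{-1})=\tr(A\,G^{-1}dG)
\]
vanishes.

Take $X_0$ near $A$ and $B\in\cN$, and put $X(t)=X_0+tB$. Outside a finite set of $t$, the flag $F(t)=(\ker X(t)^j)_j$ is a rational function of $t$. It extends to a holomorphic map from the Riemann sphere to the flag manifold. By continuity, $X(t)$ lies in the flag space of $F(t)$ for every finite $t$. Near any point of the sphere choose a holomorphic invertible $K(t)$ that maps the flag $(\ker A^j)_j$ to $F(t)$, and set
\[
h(t)=\tr\big(X(t)K'(t)K(t)^{-1}\big).
\]
Any other choice has the form $KL$, where $L(t)$ leaves $(\ker A^j)_j$ invariant. This changes $h$ by $\tr(K^{-1}XK\,L'L^{-1})=0$. So $h$ is an entire function. Near infinity $K'(t)=O(|t|^{-2})$, hence $h(t)=O(|t|^{-1})$, and $h=0$ by Liouville's theorem. Near $t=0$ we may take $K(t)=G(X(t))$. This proves the claim.

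For $B\in\cN$ let $Y_B$ be the derivative of $G$ at $A$ in the direction $B$, so that $B=[Y_B,A]$. From $d\theta=0$ we get
\[
\tr(Y_BC)=\tr(A[Y_B,Y_C])=0\qquad(B,C\in\cN).
\]
Matrices that commute with $A$ are orthogonal to $C=[Y_C,A]$ as well. Therefore
\begin{equation}\label{eq:pol}
\{Y:[Y,A]\in\cN\}\subset\cN^\perp .
\end{equation}
The two sides have dimensions $N^2-\omega(\cN)+\dim\cN$ and $N^2-\dim\cN$. The inequality follows.

If it is an equality, then so is \eqref{eq:pol}, for every $A\in\cN^\circ$. Hence $\cN^\perp=\{Y:[Y,\cN]\subset\cN\}$, which is a Lie algebra. Since $\tr B^2=0$ on $\cN$, we have $\cN\subset\cN^\perp$, so $\cN$ is a Lie algebra too. By Engel's theorem it is strictly upper triangular in some basis. Then the Lie algebra $\cN^\perp$ contains all upper triangular matrices and is thus the stabilizer of a flag.
\end{proof}

By passing to traceless parts we obtain, for a space $\cW$ of $m\times m$ matrices with $r(\cW)=1$,
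\begin{equation}\label{eq:single}
\dim\cW\le\frac{\omega(\cW)}2+1\le\binom m2+1 .
\end{equation}

Now let $S\in\C^{N\times N}$ have $r$ distinct eigenvalues, with generalized eigenspaces $E_1,\dots,E_r$ of dimensions $m_1,\dots,m_r$. We split every matrix $B$ into blocks $B_{ij}\colon E_j\to E_i$ and put
\begin{equation}\label{eq:u}
u_{ij}=\begin{cases}2&\text{if }m_i=m_j=1,\\ m_im_j&\text{otherwise,}\end{cases}
\qquad u=\sum_{i<j}u_{ij}=\sum_{i<j}m_im_j+\binom{s(S)}2 .
\end{equation}
Suppose that $M$ vanishes outside the four blocks with indices in $\{i,j\}$ and that $r(S+tM)\le r$ for all $t$. For small $t$ no eigenvalue of $S$ can split. By \eqref{eq:cone} there are $x,y\in\C$, possibly equal, with
\begin{equation}\label{eq:two}
\det\big(zI-M|_{E_i\oplus E_j}\big)=(z-x)^{m_i}(z-y)^{m_j}.
\end{equation}
The next proof replaces a space by a limit of similar spaces, an idea used in \cite{DKK,OSi}.

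\begin{lemma}\label{lem:deg}
Let $\cV\subset\C^{N\times N}$ be a linear space and let $S\in\cV$ satisfy $r(S)=r(\cV)$. Number the generalized eigenspaces of $S$ in any order. Let $\cD$ consist of the block diagonal parts of the block upper triangular members of $\cV$. Then
\[
\dim\cV\le\dim\cD+u ,
\]
and every member of $\cD$ is a limit of matrices similar to members of $\cV$.
\end{lemma}

\begin{proof}
Give the block $(i,j)$ the weight $2^j-2^i$. The off-diagonal blocks have distinct nonzero weights. Let $\cW$ be spanned by the components of lowest weight of the nonzero members of $\cV$. This is the graded space associated with a filtration of $\cV$, so
\[
\dim\cW=\dim\cV,\qquad \cW=\cD\oplus\bigoplus_{i\ne j}\cW_{ij},
\]
where $\cW_{ij}$ is supported in the block $(i,j)$. A block scalar similarity multiplies each component of weight $w$ by $t^w$. Letting $t\to0$ shows that every member of $\cW$ is a limit of matrices similar to members of $\cV$. In particular $r(\cW)\le r(\cV)$. Also $S\in\cD$.

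It remains to show that $\dim\cW_{ij}+\dim\cW_{ji}\le u_{ij}$. This is clear if $m_i=m_j=1$, and also if $\tr(BC)=0$ for all $B\in\cW_{ij}$, $C\in\cW_{ji}$. In the remaining case choose $B_0,C_0$ with $\tr(B_0C_0)\ne0$.

Every $M=\left[\begin{smallmatrix}0&B\\C&0\end{smallmatrix}\right]$ with $B\in\cW_{ij}$, $C\in\cW_{ji}$ satisfies \eqref{eq:two} and is similar to $-M$. So either $x=y=0$, or $x=-y\ne0$ and $m_i=m_j$. In both cases $BC$ has the sole eigenvalue $x^2$. For the pair $B_0,C_0$ the second case occurs. Thus $m_i=m_j=m\ge2$, and $B_0,C_0$ are invertible. Applying \eqref{eq:single} to $\cW_{ij}C_0$ and $B_0\cW_{ji}$ gives
\[
\dim\cW_{ij}+\dim\cW_{ji}\le m^2-m+2\le m^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:bound}
Every linear space $\cV\subset\F^{N\times N}$ satisfies $\dim\cV\le\beta(\cV)$.
\end{theorem}

\begin{proof}
We may assume $\F=\C$. Apply Lemma~\ref{lem:deg} with a generic member $A$ in place of $S$, and put $\omega_i=\omega(A_{ii})$. Let $B\in\cD$. Then $r(A+tB)\le r(A)$ and $\omega(A+tB)\le\omega(A)$. For small $t$ the first inequality gives $r(A_{ii}+tB_{ii})=1$. The second gives $\omega(A_{ii}+tB_{ii})=\omega_i$, because of \eqref{eq:add} and because none of these numbers can drop.

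By \eqref{eq:cone}, $r(B_{ii})=1$ and $\omega(B_{ii})\le\omega_i$. The traceless parts of the blocks $B_{ii}$, $B\in\cD$, therefore form a nilpotent space $\cN_i$ with $\omega(\cN_i)=\omega_i$, and
\begin{equation}\label{eq:D}
\cD\subset\bigoplus_i\cA_i,\qquad\cA_i=\C I+\cN_i .
\end{equation}
Lemmas~\ref{lem:nil} and~\ref{lem:deg} yield $\dim\cV\le\sum_i(\omega_i/2+1)+u$. This equals $\beta(A)$ by \eqref{eq:add} and \eqref{eq:u}.
\end{proof}

We turn to the spaces that attain the bound.

\begin{definition}\label{def:standard}
A space of block upper triangular matrices is called standard if the blocks above the diagonal are arbitrary and the diagonal blocks are divided into independently varying groups of the following kinds.
\begin{itemize}
\item[\textup{(S)}] One or more blocks $\mu I$ with a common arbitrary scalar $\mu$, of total size at least two.
\item[\textup{(F)}] One arbitrary block. At most one group is of this kind.
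\item[\textup{(H)}] One arbitrary skew-Hamiltonian block of size $2n\ge4$.
\item[\textup{(T)}] Two blocks $M,M$, or two blocks $M,M^T$, where $M$ is arbitrary of size $n\ge2$.
\end{itemize}
The blocks of a group need not be adjacent.
\end{definition}

\begin{theorem}\label{thm:standard}
Every standard space is extremal. Every $A\in\C^{N\times N}$ is a generic member of a space that is similar to a standard one.
\end{theorem}

\begin{proof}
Again let $\F=\C$. In a generic member $A$ of a standard space $\cV$, each group has as many distinct eigenvalues as possible and different groups share none. So the diagonal blocks are diagonalizable, and $s(A)$ is the size of the block (F), or zero if there is none. After a block diagonal similarity, $A$ is triangular with scalar diagonal blocks for a finer partition. Let $c$ be the sum of the squares of the sizes of these finer blocks. The map $Y\mapsto[Y,A]$ sends the block upper triangular matrices of the finer partition to the strictly block upper triangular ones. Its kernel thus has dimension at least $c$, so
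\begin{equation}\label{eq:c}
\omega(\cV)\le N^2-c .
\end{equation}
Let $b$ be the sum of the squares of the original block sizes. The groups contribute as follows.
\[
\begin{array}{l|cccc}
 & b & c & r(A) & \text{parameters}\\\hline
\text{(S), sizes }n_1,n_2,\dots & \sum n_l^2 & \sum n_l^2 & 1 & 1\\
\text{(F), size }s & s^2 & s & s & s^2\\
\text{(H), size }2n & 4n^2 & 4n & n & 2n^2-n\\
\text{(T), sizes }n,n & 2n^2 & 2n & n & n^2
\end{array}
\]
So the diagonal blocks carry $(b-c)/2+r(A)+\binom{s(A)}2$ parameters. There are $(N^2-b)/2$ more above the diagonal, and \eqref{eq:c} gives $\dim\cV\ge\beta(\cV)$. By Theorem~\ref{thm:bound}, $\cV$ is extremal and \eqref{eq:c} is an equality.

Now let $A$ be any matrix. Take a block (F) of size $s(A)$ if $s(A)>0$. For each multiple eigenvalue take a group (S) whose block sizes are its Weyr numbers. The resulting space contains the Weyr canonical form of $A$, which is generic in it by \eqref{eq:weyr} and \eqref{eq:c}.
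\end{proof}

Thus $\beta(A)$ is exactly the largest dimension of a complex linear space in which $A$ is generic.

\section{Characterization of the extremal spaces}\label{sec:class}

We first show that an extremal space splits into pieces that involve at most two eigenvalues. Then we determine these pieces and see how they fit together.

\subsection{A block decomposition}

The bound for a nilpotent space can be obtained from the vanishing of the quadratic form $\tr B^2$ \cite{MOR}. In the next proof a similar role is played by the terms of a perturbation series; see \cite[Ch.~II]{Kato} for such series.

\begin{lemma}\label{lem:split}
Let $\cV\subset\C^{N\times N}$ be extremal and $r=r(\cV)$. There is a decomposition $\C^N=E_1\oplus\dots\oplus E_r$ with $m_i=\dim E_i\geq 1$ for which
\begin{equation}\label{eq:split}
\cV=\bigoplus_i\cA_i\oplus\bigoplus_{i<j}\cU_{ij}.
\end{equation}
Here $\cA_i=\C I+\cN_i$ lies in the block $(i,i)$, $\cN_i$ is a flag space, and $\cU_{ij}$ is a space of pairs of blocks $(B_{ij},B_{ji})$ of dimension $u_{ij}$. The numbers $\omega_i=\omega(\cN_i)$ satisfy $\omega_i=2\dim\cN_i$ and $\omega(\cV)=\sum_{i\ne j}m_im_j+\sum_i\omega_i$. For all $B\in\cV$ and distinct indices $i,j,k$,
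\begin{align}
B_{ij}B_{ji}&\in\cA_i,\label{eq:p2}\\
B_{ij}B_{jj}B_{ji}&\in\cA_i,\label{eq:p3a}\\
B_{ij}B_{jk}B_{ki}+B_{ik}B_{kj}B_{ji}&\in\cA_i.\label{eq:p3b}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: a diagonalizable member.} Equality holds throughout the proof of Theorem~\ref{thm:bound}. So \eqref{eq:D} is an equality, and $\cN_i$ is a flag space of dimension $\omega_i/2$. In particular, $\cV$ contains a block upper triangular matrix $S$ with diagonal blocks $\lambda_iI$ and distinct $\lambda_i$. A block upper triangular similarity with identity diagonal blocks makes $S$ block diagonal and does not change $\cD$. We may therefore assume that
\[
S=\sum_i\lambda_iP_i\in\cV,
\]
where $P_i$ is the projector onto $E_i$, and that every element of $\bigoplus_i\cA_i$ is the block diagonal part of a member of $\cV$.

\emph{Step 2: perturbation of $S$.} Let $\cC_i$ be the closed cone of all operators on $E_i$ with one eigenvalue and with $\omega\le\omega_i$. It contains $\cA_i$ and is stable under adding scalars. By \eqref{eq:single} it contains no linear space larger than $\cA_i$. Hence
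\begin{equation}\label{eq:max}
M+\cA_i\subset\cC_i\quad\Longrightarrow\quad M\in\cA_i .
\end{equation}

Let $B\in\cV$ be small, and let $*$ stand for all indices other than $i$. The spectral subspace of $S+B$ for the eigenvalues near $\lambda_i$ is the graph of a map $Z\colon E_i\to E_*$ that is holomorphic in $B$. On this subspace $S+B$ is similar to $\lambda_iI+\Phi_i(B)$, where
\[
\Phi_i=B_{ii}+B_{i*}Z,\qquad Z=R(B_{*i}+B_{**}Z-Z\Phi_i),\qquad R=(\lambda_iI-S_{**})^{-1}.
\]
Iterating these equations gives
\begin{equation}\label{eq:series}
\Phi_i(B)=B_{ii}+Q_i(B)+T_i(B)-B_{i*}R^2B_{*i}B_{ii}+O(\|B\|^4),
\end{equation}
with
\[
Q_i(B)=\sum_{j\ne i}\frac{B_{ij}B_{ji}}{\lambda_i-\lambda_j},\qquad
T_i(B)=\sum_{j,k\ne i}\frac{B_{ij}B_{jk}B_{ki}}{(\lambda_i-\lambda_j)(\lambda_i-\lambda_k)} .
\]

We claim that $\Phi_i(B)\in\cC_i$. It has one eigenvalue because $r(S+B)\le r$. On a small ball in $\cV$, each function $\omega(\Phi_i(B))$ takes its maximum on a dense open set. That maximum is at least $\omega_i$, since $\Phi_i(tB)/t\to B_{ii}$ and $B_{ii}$ can be any element of $\cA_i$. On the other hand $\sum_i\omega(\Phi_i(B))\le\sum_i\omega_i$ by \eqref{eq:add}. So each maximum equals $\omega_i$, and the claim follows.

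Passing to the limit, we find $B_{ii}\in\cC_i$ for all $B\in\cV$, and then $B_{ii}\in\cA_i$ by \eqref{eq:max}. Thus the block diagonal parts of $\cV$ form exactly the space $\bigoplus_i\cA_i$, and
\[
\cU=\{B\in\cV:B_{ii}=0\text{ for all }i\}
\]
has dimension $u$. If $B,C\in\cV$ and $B_{ii}=bI$, then
\[
\Phi_i(tB+t^2C)=tbI+t^2\big(Q_i(B)+C_{ii}\big)+O(t^3).
\]
So $Q_i(B)+\cA_i\subset\cC_i$, and \eqref{eq:max} gives
\begin{equation}\label{eq:Q}
Q_i(B)\in\cA_i\qquad\text{whenever $B\in\cV$ and $B_{ii}$ is scalar.}
\end{equation}

\emph{Step 3: the projectors belong to $\cV$.} Choose bases in which the $\cN_i$ are strictly upper triangular. Choose a diagonal matrix $X=\diag(x_1,\dots,x_N)$ whose blocks $X_{ii}$ are traceless, such that the entries $x_p$ in the blocks of size at least two are nonzero and pairwise distinct. Then $X_{ii}\in\cA_i^\perp$.

Let $\cV_0$ consist of the members of $\cV$ all of whose diagonal blocks are scalar. It has dimension $r+u$. Write $S=\diag(\sigma_1,\dots,\sigma_N)$. By \eqref{eq:Q}, every $B=(b_{pq})\in\cV_0$ satisfies
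\[
0=\sum_i\tr\big(X_{ii}Q_i(B)\big)=\sum_{p<q,\ \sigma_p\ne\sigma_q}\frac{x_p-x_q}{\sigma_p-\sigma_q}\,b_{pq}b_{qp}.
\]
A coefficient in this quadratic form is zero only if $p$ and $q$ both belong to blocks of size one. Hence a space of block off-diagonal matrices on which the form vanishes has dimension at most $u$. The map that takes $B\in\cV_0$ to its block off-diagonal part thus has a kernel of dimension at least $r$. This means that $P_1,\dots,P_r\in\cV$.

Consequently, Step 2 applies to every choice of distinct $\lambda_1,\dots,\lambda_r$. Varying them in \eqref{eq:Q} gives
\begin{equation}\label{eq:Q2}
B_{ij}B_{ji}\in\cA_i\qquad\text{whenever $B\in\cV$, $j\neq i$ and $B_{ii}$ is scalar.}
\end{equation}

\emph{Step 4: the splitting.} Let $\cU_{ij}=\{(B_{ij},B_{ji}):B\in\cU\}$. If $m_j\ge2$, then $X_{jj}$ is invertible. So the quadratic form $\tr(X_{jj}B_{jk}B_{kj})$ in the pair $(B_{jk},B_{kj})$ is nondegenerate for each $k\ne j$. By \eqref{eq:Q2} it vanishes on all members of $\cV$ with $B_{jj}=0$. Therefore
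\begin{equation}\label{eq:iso}
\dim\{(B_{jk},B_{kj}):B\in\cV,\ B_{jj}=0\}\le u_{jk}\qquad\text{if }m_j\ge2 .
\end{equation}
It follows that $\dim\cU_{ij}\le u_{ij}$ for all pairs, the case $m_i=m_j=1$ being trivial. Since $\dim\cU=u$, all these are equalities and $\cU=\bigoplus_{i<j}\cU_{ij}$.

To prove \eqref{eq:split}, let $C\in\cV$ have $C_{jj}=0$ for all $j\ne i$. We must show that $(C_{jk},C_{kj})\in\cU_{jk}$ for every pair $j\neq k$. This is trivial if $m_j=m_k=1$. It follows from \eqref{eq:iso} if one of the two indices differs from $i$ and belongs to a block of size at least two. Only the pairs $\{i,j\}$ with $m_i\ge2$ and $m_j=1$ remain.

For such a pair, an element $(b,c)$ of $\cU_{ij}$ consists of a column and a row. The product $bc\in\cA_i$ is singular and so lies in $\cN_i$. Let $F$ be the smallest member of the flag of $\cN_i$ that contains all the columns $b$. If $F\ne0$, then for a dense set of pairs $b$ lies outside the preceding member, and $bc\in\cN_i$ forces $cF=0$. Comparing dimensions we obtain, also when $F=0$,
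\[
\cU_{ij}=\{(b,c):b\in F,\ cF=0\}.
\]
Now apply Lemma~\ref{lem:deg} to $S$. For every ordering of the blocks it gives $\dim\cD\ge\dim\cV-u$, hence $\cD=\bigoplus_l\cA_l$. So there are $C',C''\in\cV$ with the same block diagonal part as $C$ and with $C'_{ij}=0$ and $C''_{ji}=0$. As $C-C'$ and $C-C''$ lie in $\cU$, we get $C_{ij}\in F$ and $C_{ji}F=0$. This proves \eqref{eq:split}.

\emph{Step 5: the products.} The expressions in \eqref{eq:p2}--\eqref{eq:p3b} do not involve $B_{ii}$. By \eqref{eq:split} we may assume $B_{ii}=0$. Then \eqref{eq:p2} is \eqref{eq:Q2}. For $C\in\cA_i$, regard $C$ and $Q_i(B)$ as members of $\cV$ supported in the block $(i,i)$. By \eqref{eq:series},
\[
\Phi_i\big(tB-t^2Q_i(B)+t^3C\big)=t^3\big(T_i(B)+C\big)+O(t^4).
\]
So $T_i(B)\in\cA_i$ by \eqref{eq:max}. Since $T_i(B)$ is a polynomial in the independent variables $(\lambda_i-\lambda_j)^{-1}$, its coefficients lie in $\cA_i$. These are the expressions in \eqref{eq:p3a} and \eqref{eq:p3b}.
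\end{proof}

\subsection{The coupling of two eigenvalues}

We keep the notation of Lemma~\ref{lem:split}. Write each $E_i$ as an ordered direct sum of nonzero subspaces, called \emph{cells}, whose partial sums form the flag of $\cN_i$. For cells $x,y$, the block $(x,y)$ of a matrix is its component from $y$ to $x$. The adjugate of a $2\times2$ matrix $B$ is $\adj B=(\tr B)I-B=J_2^TB^TJ_2$.

\begin{lemma}\label{lem:pair}
For $i\ne j$ one of the following holds.
\begin{itemize}
\item[\textup{(a)}] The orders of the cells of $E_i$ and of $E_j$ extend to a total order on their union such that $\cN_i\oplus\cN_j\oplus\cU_{ij}$ consists of all matrices supported in the blocks $(x,y)$ with $x<y$.
\item[\textup{(b)}] $m_i=m_j=1$ and $\cU_{ij}=\C^2$.
\item[\textup{(c)}] $m_i=m_j=2$ and $\cN_i=0$, $\cN_j=0$. For every basis of $E_i$ there is a basis of $E_j$ in which $\cU_{ij}=\{(B,\adj B):B\in\C^{2\times2}\}$.
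\item[\textup{(d)}] $m_i=m_j=2$, and both spaces have two cells. In bases adapted to the cells, $\cU_{ij}$ consists of all pairs
\[
\begin{bmatrix}b&*\\0&b'\end{bmatrix},\quad\begin{bmatrix}c&*\\0&c'\end{bmatrix}
\]
with $b$, $c$ and the two starred entries arbitrary. Here, for a fixed $\tau\ne0$, either $(b',c')=(\tau b,c/\tau)$ throughout or $(b',c')=(\tau c,b/\tau)$ throughout.
\end{itemize}
\end{lemma}

\begin{proof}
If $m_i=m_j=1$ we have (b). Otherwise $\dim\cU_{ij}=m_im_j$, and we distinguish two cases.

\emph{Case 1: $\tr(BC)=0$ for all $(B,C)\in\cU_{ij}$.} Consider $\cN=\cN_i\oplus\cN_j\oplus\cU_{ij}$ as a space of operators on $E_i\oplus E_j$. Every $M\in\cN$ satisfies \eqref{eq:two} and $\tr M=\tr M^2=0$. So $m_ix+m_jy=m_ix^2+m_jy^2=0$, and $M$ is nilpotent.

There is a block diagonal generic member $A$ of $\cV$. For small $t$, the inequality $\omega(A+tM)\le\omega(A)$ and \eqref{eq:add} show that the restriction of $A+tM$ to $E_i\oplus E_j$ has $\omega\le\omega_i+\omega_j+2m_im_j=2\dim\cN$. By \eqref{eq:cone}, $\omega(\cN)\le2\dim\cN$. So $\cN$ is a flag space by Lemma~\ref{lem:nil}.

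The projector $P_i$ is orthogonal to $\cN$ and therefore leaves this flag invariant. Each member of the flag is thus the sum of its intersections with $E_i$ and $E_j$. These intersections form the flags of $\cN_i$ and $\cN_j$. Let their dimensions grow by $p_l$ and $q_l$ in the $l$th step. Then $\dim\cU_{ij}=m_im_j-\sum_lp_lq_l$, so $p_lq_l=0$ for every $l$. Each step therefore adds one cell, which is (a).

\emph{Case 2: $\tr(B_0C_0)\ne0$ for some $(B_0,C_0)\in\cU_{ij}$.} By \eqref{eq:p2}, both $B_0C_0$ and $C_0B_0$ have a single eigenvalue, so both are invertible. Hence $m_i=m_j=m\ge2$. Scale the pair so that this eigenvalue is $1$, and identify $E_j$ with $E_i$ through $B_0$. Then $B_0=I$, and $C_0$ is an invertible element of the algebra $\cA_i$.

Polarizing \eqref{eq:p2} shows that $(B,C)\mapsto BC_0+C$ maps $\cU_{ij}$ into $\cA_i$. Its kernel is $\{(B,-BC_0):B\in\cW\}$ for a linear space $\cW$. By \eqref{eq:p2} and \eqref{eq:single},
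\begin{equation}\label{eq:W}
B^2\in\cA_i\quad(B\in\cW),\qquad \dim\cW\ge m^2-\dim\cA_i\ge\binom m2+m-1 .
\end{equation}
Suppose $m\ge3$. If $I\in\cW$, polarization gives $\cW\subset\cA_i$. If $I\notin\cW$, note that the members of $\cW+\C I$ have at most two eigenvalues, at most one of them simple. So $\dim\cW+1\le\binom m2+2$ by Theorem~\ref{thm:bound}. In both cases $\dim\cW\le\binom m2+1$, contrary to \eqref{eq:W}. Thus $m=2$.

By \eqref{eq:p3a}, $B_0\cN_jC_0\subset\cA_i$. If $\cN_j\ne0$, then $\cA_i$ contains a matrix of rank one, and $\cN_i\ne0$. By symmetry, $\cN_i$ and $\cN_j$ are both zero or both nonzero.

If both are zero, then $C_0=I$ and $\dim\cW\ge3$. A $2\times2$ matrix with scalar square is scalar or traceless, so $\cW$ is the space of traceless matrices. Hence $\cU_{ij}$ is spanned by $(I,I)$ and the pairs $(B,-B)$ with $\tr B=0$. This is (c).

If both are nonzero, use bases adapted to the cells, so that both are spanned by $e=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$. For a dense set of $(B,C)\in\cU_{ij}$ both matrices are invertible. Then $BeC$ is a nonzero multiple of $e$ by \eqref{eq:p3a}, which forces $B$ and $C$ to be upper triangular. So this holds on all of $\cU_{ij}$. In the notation of (d), relation \eqref{eq:p2} says $bc=b'c'$. This nondegenerate quadric in $\C^4$ contains no linear space of dimension three. As $\dim\cU_{ij}=4$, the starred entries are free and the vectors $(b,c,b',c')$ fill a plane in the quadric. The product $bc$ does not vanish identically on this plane. The two rulings of the quadric now give the two alternatives in (d).
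\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm:class}
A linear space $\cV\subset\F^{N\times N}$, where $\F=\R$ or $\F=\C$, is extremal if and only if it is similar over $\F$ to a standard space.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:standard}. Let $\cV$ be extremal, and assume first that $\F=\C$.

\emph{An order on the cells.} The cells of each $E_i$ are already ordered. We compare those of $E_i$ and $E_j$ by Lemma~\ref{lem:pair}. In case (a) we use the total order given there. In cases (b) and (c) the two cells are called tied, written $x\sim y$. In case (d) the two first cells are tied, the two second cells are tied, and both first cells precede both second cells. We write $x\preceq y$ if $x=y$, $x<y$ or $x\sim y$. By \eqref{eq:split} and Lemma~\ref{lem:pair}, the following statements hold.
\begin{itemize}
\item[(i)] If $x<y$, then $\cV$ contains every matrix supported in the block $(x,y)$, and the block $(y,x)$ vanishes on $\cV$.
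\item[(ii)] Let $x\subset E_i$ and $y\subset E_j$ with $i\ne j$ and $x\preceq y$. Then there is $B\in\cU_{ij}$ with any prescribed block $(x,y)$ and with no other nonzero block in the row of $x$.
\end{itemize}

We show that $\preceq$ is transitive. This is clear on the cells of any two spaces $E_i,E_j$. So suppose that $x\preceq y\preceq z$ and $z<x$, where $x,y,z$ lie in $E_i,E_j,E_k$ with $i,j,k$ distinct. By (ii), we can choose the components of $B\in\cV$ in $\cU_{ij}$ and $\cU_{jk}$ so that the block $(x,z)$ of $B_{ij}B_{jk}$ is nonzero. By (i), we can choose its component in $\cU_{ik}$ of rank one and supported in the block $(z,x)$, such that $\tr(B_{ij}B_{jk}B_{ki})\ne0$. Then $B_{ik}=0$, and \eqref{eq:p3b} gives
\[
B_{ij}B_{jk}B_{ki}\in\cA_i,\qquad B_{ki}B_{ij}B_{jk}\in\cA_k .
\]
Each of these matrices has rank one, nonzero trace and a single eigenvalue. So $m_i=m_k=1$ and $x\sim z$, a contradiction.

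Hence $\preceq$ is a total preorder. Merge each of its equivalence classes into one block. By (i), $\cV$ is block upper triangular and contains all strictly block upper triangular matrices. Its block diagonal part is spanned by the $P_i$ and by the parts of the $\cU_{ij}$ that join tied cells.

\emph{The diagonal blocks.} The kind of tie in which $E_i$ can take part is determined by $m_i$ and $\cN_i$. The spaces $E_i$ of dimension one, if there are any, are pairwise tied and form one block (F). A space $E_i$ with $m_i\ge2$ that takes part in no tie gives a group (S).

Consider a class with ties of kind (c), say $E_1,\dots,E_n$ with $n\ge2$. Choose the bases so that $\cU_{1j}=\{(B,\adj B)\}$ for $2\le j\le n$. Let $(Y,Z)\in\cU_{jk}$ with $1<j<k\le n$. Apply \eqref{eq:p3b} with $i=1$ to the components $(B,\adj B)\in\cU_{1j}$, $(I,I)\in\cU_{1k}$ and $(Y,Z)$. It shows that $BY+Z\adj B$ is scalar. So is $BY+\adj Y\adj B$. Hence $(Z-\adj Y)\adj B$ is scalar for all $B$, and $Z=\adj Y$. The diagonal block of this class therefore consists of all $H$ with $H_{kj}=\adj H_{jk}$ for all $j,k$. This means $\Omega H=H^T\Omega$ with $\Omega=\diag(J_2,\dots,J_2)$. After a permutation we have a group (H).

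Finally, let $E_1,\dots,E_n$ be a maximal family joined by ties of kind (d). Their first cells form one class and their second cells another. Let $M$ and $M'$ be the two diagonal blocks. Then $M$ is arbitrary and $M'_{ii}=M_{ii}$. For each pair $\{i,j\}$, either $M'_{ij}=\tau_{ij}M_{ij}$ or $M'_{ij}=\tau_{ij}M_{ji}$, with the same alternative for $M'_{ji}$ and with $\tau_{ji}=1/\tau_{ij}$. For distinct $i,j,k$, relation \eqref{eq:p3b} gives
\[
M'_{ij}M'_{jk}M'_{ki}+M'_{ik}M'_{kj}M'_{ji}=M_{ij}M_{jk}M_{ki}+M_{ik}M_{kj}M_{ji}.
\]
Comparing monomials shows that the three pairs use the same alternative and that $\tau_{ij}\tau_{jk}\tau_{ki}=1$. So all pairs use the same alternative, and $\tau_{ij}=d_i/d_j$ for suitable $d_i\neq0$. After scaling the basis, $M'=M$ or $M'=M^T$. This is a group (T), and the complex case is proved.

\emph{Real spaces.} Let $\cV$ be real and extremal. Its complex span is similar to a standard space. In a standard space the trace form is nondegenerate on the block diagonal part. So the radical of the trace form is the flag space of the block structure. This radical is stable under complex conjugation, hence the flag is real. In a real basis adapted to it, the complex span of $\cV$ differs from a standard space by a block diagonal similarity.

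Such a similarity does not affect the groups (S) and (F). It turns a group (H) into the solutions of $\Omega H=H^T\Omega$ with $\Omega$ skew-symmetric and invertible. It turns a group (T) into the solutions of $M'K=KM$ or $M'K=KM^T$ with $K$ invertible. Let the blocks run through $\cV$ and read these relations as real linear equations for $\Omega$ and $K$. Their solution spaces are one-dimensional, by Proposition~\ref{prop:skew} and Schur's lemma. So $\Omega$ and $K$ may be taken real, and a real change of basis gives $\Omega=J_{2n}$ and $K=I$.
\end{proof}

\section{Applications}\label{sec:appl}

We now return to Krylov spaces. For a partition $\pi=(n_1,\dots,n_k)$ of $N$ with exactly $a$ parts equal to one, put
\[
\delta(\pi)=\frac12\Big(N^2-\sum_in_i^2\Big)+k+\binom a2 .
\]
Let $d(N,k)$ be the maximum of $\delta$ over the partitions of $N$ into $k$ parts. For given $a$ it is best to make the other parts as equal as possible. So at most $k$ partitions have to be compared when $k<N$.

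\begin{theorem}\label{thm:krylov}
Let $1\le k<N$. The largest dimension of a linear space $\cV\subset\F^{N\times N}$ with $\dim\mathcal K_N(A,x)\le k$ for all $A\in\cV$ and $x\in\F^N$ is $d(N,k)$. Up to similarity, the spaces that attain it are exactly the standard spaces with the following properties: there is no group \textup{(T)}, every group \textup{(S)} is a single block, and the eigenvalue multiplicities of a generic member form a partition $\pi$ into $k$ parts with $\delta(\pi)=d(N,k)$.
\end{theorem}

\begin{proof}
Let $\pi$ be the partition formed by the Weyr numbers of a generic $A\in\cV$. It has $k'\le k$ parts, and at least $s(A)$ of them equal one. Splitting a part strictly increases $\delta$. By Theorem~\ref{thm:bound}, \eqref{eq:weyr} and $r(A)\le k'$,
\[
\dim\cV\le\beta(A)\le\delta(\pi)\le d(N,k).
\]
Equality holds throughout if and only if $\cV$ is extremal, $A$ is diagonalizable over $\C$, $k'=k$ and $\delta(\pi)=d(N,k)$.

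By \eqref{eq:weyr} and the equality in \eqref{eq:c}, a generic member of a standard space is diagonalizable exactly if none of its eigenvalues occurs in two diagonal blocks. This is the stated condition on (S) and (T). Such a space exists for every partition $\pi$ into $k$ parts: use one block (F) for the parts equal to one and a scalar block for each other part. In any such space the minimal polynomial has degree $k$ for generic members, hence degree at most $k$ for all members. Theorem~\ref{thm:class} completes the proof.
\end{proof}

In view of Proposition~\ref{prop:start}, one might expect $\cS_{2n}$ to be optimal for $N=2n$ and $k=n$. This is true only in small dimensions.

\begin{corollary}
We have $d(2n,n)=\dim\cS_{2n}$ if and only if $n\le6$. Moreover, $d(2n,n)/n^2\to5/2$ as $n\to\infty$.
\end{corollary}

\begin{proof}
Let $\pi$ have $a$ parts equal to one and $l=n-a$ further parts $2+e_1,\dots,2+e_l$. Then $e_i\ge0$, $\sum e_i=a$, and
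\[
\delta(\pi)-n(2n-1)=\tfrac12\Big(a^2-2a-\sum_ie_i^2\Big).
\]
This is zero for $a=0$. Since $\sum e_i^2\ge\max(a,a^2/l)$, it can be positive only if $a\ge4$ and $l\ge2$, and it is not positive for $a=4$, $l=2$. This settles $n\le6$. For $n\ge7$, take $a=4$ and $e=(2,1,1,0,\dots,0)$, which gives the value $1$. The difference is always at most $n^2/2$. It is $n^2/2-O(n^{3/2})$ for $l=\lceil\sqrt n\,\rceil$ and nearly equal $e_i$.
\end{proof}

The larger spaces owe their size to a block of simple eigenvalues. The property that singles out $\cS_{2n}$ for all $n\ge 2$ is that the degeneracy affects every eigenvalue. Note that an eigenvalue has geometric multiplicity at least two exactly if every complex Krylov space is annihilated by one of its left eigenvectors.

\begin{theorem}\label{thm:skew}
Let $N\ge3$, and let $\cV\subset\F^{N\times N}$ be a linear space in which some generic member has no eigenvalue of geometric multiplicity one. Then $\dim\cV\le N(N-1)/2$. If equality holds and $\cV$ is irreducible, then $N$ is even and $\cV$ is similar over $\F$ to $\cS_N$.
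\end{theorem}

\begin{proof}
Let $A$ be such a member. Then $s(A)=0$, and every eigenvalue has a Weyr number that is at least two. So $\sum n_i^2\ge N+2r(A)$, and $\beta(A)\le N(N-1)/2$ by \eqref{eq:weyr}. Theorem~\ref{thm:bound} gives the bound. In the case of equality $\cV$ is extremal and thus similar to a standard space. If it is irreducible, there is only one block. This block is not of kind (F) because $s(A)=0$, and not of kind (S) because $\dim\cV>1$.
\end{proof}

No bilinear form appears in the hypotheses of Theorem~\ref{thm:skew}. In the irreducible case of equality a symplectic form exists nevertheless, and it is unique up to a factor by Proposition~\ref{prop:skew}. Over $\R$, Proposition~\ref{prop:start} then says that the Krylov spaces of $\cV$ are exactly its isotropic subspaces. For Hermitian matrices irreducibility need not be assumed, and we obtain a converse to Kramers' degeneracy theorem for spaces of maximal dimension.

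\begin{corollary}
Let $N\ge3$, and let $\cV$ be a real linear space of Hermitian $N\times N$ matrices without simple eigenvalues. Then $\dim\cV\le N(N-1)/2$. If equality holds, then $\cV$ consists of all Hermitian matrices that commute with a fixed antiunitary map $\Theta$ satisfying $\Theta^2=-I$.
\end{corollary}

\begin{proof}
The complex span of $\cV$ has complex dimension $\dim\cV$ and has a Hermitian generic member. So Theorem~\ref{thm:skew} gives the bound, and in the case of equality the span is extremal. The trace form is positive definite on $\cV$. Hence the corresponding standard space has only one block, which must be of kind (H).

Thus $\cV$ consists of the Hermitian solutions of $\Omega H=H^T\Omega$ for an invertible skew-symmetric $\Omega$. Taking conjugate transposes shows that $(\Omega^*)^{-1}$ satisfies the same equations. By Proposition~\ref{prop:skew} it is a multiple of $\Omega$, so $\Omega$ may be scaled to be unitary. Now put $\Theta x=\overline{\Omega x}$.
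\end{proof}

Finally, we indicate how the known results on few eigenvalues are contained in ours. Suppose that all members of $\cV$ have at most $k<N$ distinct eigenvalues. Then $\omega\le N^2-N$, $r\le k$ and $s\le k-1$, so
\[
\dim\cV\le\binom N2+k+\binom{k-1}2=\binom N2+\binom k2+1 .
\]
This is the bound conjectured in \cite{LR} and proved in \cite{OSi}. For $k\ge3$, equality forces $r=k$, $s=k-1$ and $\omega=N^2-N$. By Theorem~\ref{thm:class}, the space then has one block (F) of size $k-1$ and one group (S) of $1\times1$ blocks, as found in \cite{OSi}. For $k=2$ it has either two groups of $1\times1$ blocks, or $N=4$ and a single group (T). The exceptional spaces of order four in \cite{dSP} are thus the first members of an infinite family.

\section{Conclusions}

Over $\R$ and $\C$, the Jordan structure of a generic member bounds the dimension of a linear space of matrices by $\omega/2+r+\binom s2$, and the spaces that attain the bound are built from four kinds of diagonal groups. This determines the largest spaces with Krylov spaces of bounded dimension. It also characterizes the skew-Hamiltonian matrices without reference to a bilinear form: up to similarity, they are the only irreducible extremal spaces other than the full matrix spaces. Our proofs use complex analysis and do not cover fields of positive characteristic. Spaces whose dimension is close to the bound but below it are not classified here.

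\end{document}
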